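# Variational and Bayesian Stochastic Complexities of Gaussian Mixtures When the True Mixture Is Infinite

Claude

*Autonomous unpublished manuscript*

## Abstract

The accuracy of variational Bayesian learning is measured by the difference between the variational and the Bayesian stochastic complexity. For Gaussian mixtures, sharp comparisons have assumed a true distribution with finitely many components. We study true distributions with infinitely many. The learner has unit-variance components, fixed conjugate priors, and a number of components selected from a range of size $n^{o(1)}$.

In one dimension we find the leading terms of both normalized complexities, for mixing distributions that satisfy a tail condition and a lower bound on the density. For the lighter-than-Gaussian tails considered here, the variational complexity is asymptotically twice the Bayesian one. For Gaussian tails with variance $\tau^2$, both are explicit multiples of $(\log n)^2$. In that case variational Bayes selects about $\log n/(2\,\mathrm{arccosh}(1+\tau^{-2}))$ components, and their rescaled means follow the semicircle law. In dimension $M$, for almost every small perturbation of a mixing density bounded below on a cube, we find the leading Bayesian term and show that the variational term is at least $M+1$ times as large. We also obtain the exact exponent for approximating a wide univariate normal density by finite unit-variance mixtures.

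**Keywords:** Gaussian mixture model, variational Bayesian learning, stochastic complexity, model selection, Gauss quadrature

## 1. Introduction

Gaussian mixtures are standard models for clustering and density estimation. They are non-regular, so their Bayesian stochastic complexity, the negative log marginal likelihood, cannot be found by counting parameters (Watanabe, 2001). It is also hard to compute. Variational Bayesian learning (Attias, 1999) replaces it by an upper bound, and the excess equals the Kullback information from the variational posterior to the true posterior.

Watanabe and Watanabe (2006) asked how large this excess is. For a true mixture with $K_0$ components and a model with $K$, they bounded the coefficient of $\log n$ in the variational complexity. Their comparison with a known Bayesian bound produced the difference $(K-K_0)/2$. Since it does not involve the dimension, they took it as evidence that the approximation is good. Wang and Yang (2024) later proved matching variational bounds, and Pham, Le and Ho (2026) derived limit laws for the variational estimator. All these works assume a finite true mixture, although Watanabe and Watanabe already remarked that real data need not come from one.

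For infinite true mixtures, rates of convergence are known for the posterior (Ghosal and van der Vaart, 2001) and for variational posteriors (Zhang and Gao, 2020). The posterior number of components diverges (Cai, Campbell and Broderick, 2021), while the nonparametric maximum likelihood estimator uses few atoms (Polyanskiy and Wu, 2020; Han, Shen and Wu, 2026). Such results do not measure the accuracy of the variational approximation. In one dimension the two complexities turn out to have the same order, so their leading constants are needed.

We obtain the following for unit-variance components, fixed conjugate priors and at most $n^{o(1)}$ components.

1. In one dimension, under condition (A) or (B) of Section 5, we determine both leading constants. The variational error is of the same order as the normalized complexity itself. Under (A), which covers light tails, the ratio of the minimized complexities tends to 2.
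2. Under the same conditions, we determine the number of components selected by variational Bayes. Under (B), which covers Gaussian tails, we also determine the limiting distribution of their means.
3. In dimension $M$, the ratio is asymptotically at least $M+1$ for almost every mixing density of the form (C). In this setting the accuracy does depend on the dimension.

The analysis also gives the exponent of the best $m$-component approximation to a univariate normal density of variance greater than one. To our knowledge it was previously known only up to constant factors (Wu and Verdú, 2010; Ma, Wu and Yang, 2024).

Sections 2 to 4 define the model and the two complexities. Section 5 states the theorems and Section 6 proves them, using lemmas proved in the Appendix. Sections 7 and 8 contain the discussion and the conclusion.

## 2. Gaussian Mixture Models

Let $g$ be the standard normal density on $R^M$. For a finite measure $P$ on $R^M$, put
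$$p_P(x)=\int g(x-\mu)P(d\mu).$$
The model with $K$ components is $p_{P_\theta}$, where $\theta=\{a_k,\mu_k\}_{k=1}^K$, the weights $a_k\ge0$ sum to one, and $P_\theta=\sum_k a_k\delta_{\mu_k}$.

The samples $x_1,\dots,x_n$ are independent with density $p_0=p_G$, where $G$ is a fixed probability measure. For positive measures of any finite mass we use the Hellinger distance
$$h(P,P')=\|\sqrt{p_P}-\sqrt{p_{P'}}\|_{L^2}.$$

## 3. Bayesian Learning

Under the prior $\varphi$, the weights are Dirichlet$(\phi_0,\dots,\phi_0)$. Independently of them, the means are independent $N(\nu_0,\xi_0^{-1}I)$ variables. The hyperparameters $\phi_0>0$, $\xi_0>0$ and $\nu_0\in R^M$ are arbitrary and fixed.

The normalized Bayesian stochastic complexity of the $K$-component model is
$$F_0(K)=-\log\int e^{-nH_n(P_\theta)}\varphi(\theta)d\theta,\qquad H_n(P)=\frac1n\sum_{i=1}^n\log\frac{p_0(x_i)}{p_P(x_i)}.$$
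It differs from the negative log marginal likelihood by a term that does not depend on the model.

## 4. Variational Bayesian Learning

Variational Bayes approximates the joint posterior of the labels and the parameter by a product $Q(Y^n)r(\theta)$. After optimization over $Q$, its normalized stochastic complexity is
$$\overline F_0(K)=\min_r\Big\{\mathrm{KL}(r\|\varphi)-\sum_{i=1}^n\log\frac{\sum_k\exp\langle\log (a_kg(x_i-\mu_k))\rangle_r}{p_0(x_i)}\Big\}.\tag{1}$$
The minimum is attained at a distribution of the form
$$r=\mathrm{Dirichlet}(n_1+\phi_0,\dots,n_K+\phi_0)\times\prod_kN\big(\bar\mu_k,(n_k+\xi_0)^{-1}I\big),\tag{2}$$
with $n_k\ge0$ and $\sum_kn_k=n$ (Watanabe and Watanabe, 2006, Lemma 2 and Section 6.1). We write $\bar\theta=\{\bar a_k,\bar\mu_k\}$ for the mean of any minimizer. The difference $\overline F_0(K)-F_0(K)$ is the Kullback information from the optimal variational posterior to the true joint posterior.

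## 5. Main Results

We begin with $M=1$ and consider two conditions on $G$.

**(A) Light tails.** For some $\rho\in(2,\infty)$ and $c,C>0$, we have $G(d\mu)\ge ce^{-C|\mu|^\rho}d\mu$ and $\int e^{c|\mu|^\rho}dG<\infty$. Alternatively, $G$ has compact support and dominates a positive multiple of Lebesgue measure on some interval, in which case we put $\rho=\infty$. Define
$$m_n=\frac{\log n}{2(1-2/\rho)\log\log n},\qquad\beta=0,\qquad\tau=0.$$

**(B) Gaussian tails.** For some $\tau>0$ and every $\varepsilon>0$, we have $G(d\mu)\ge c_\varepsilon e^{-(1+\varepsilon)\mu^2/2\tau^2}d\mu$ with $c_\varepsilon>0$, and $\int e^{(1-\varepsilon)\mu^2/2\tau^2}dG<\infty$. Define
$$\delta=\mathrm{arccosh}(1+\tau^{-2}),\qquad m_n=\frac{\log n}{2\delta},\qquad\beta=\frac{\tanh\delta}{4\delta}<\frac14.$$

Condition (B) holds whenever $p_0$ is a finite normal mixture whose variances are at least one, the largest being $1+\tau^2>1$. It therefore covers clusters that are wider than the model assumes. In both cases put
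$$\overline\lambda=1+(\phi_0+\xi_0\tau^2-1)\beta,\qquad\lambda=\frac12+(\phi_0+\xi_0\tau^2)\beta.$$

**Theorem 1 (Main Result)** *Let $M=1$ and assume (A) or (B). If $K_n/m_n\to\kappa\in(1,\infty)$, then in probability*
$$\frac{\overline F_0(K_n)}{m_n\log n}\to\overline\lambda+(\kappa-1)\min\{1,\phi_0\},\qquad\frac{F_0(K_n)}{m_n\log n}\to\lambda.$$

For model selection, fix a sequence with $K_n^{\max}/(\log n)^M\to\infty$ and $\log K_n^{\max}=o(\log n)$. Minima over $K$ are taken over $1\le K\le K_n^{\max}$.

**Theorem 2** *Let $M=1$, assume (A) or (B), and let $\hat K$ minimize $\overline F_0(K)$. Then in probability*
$$\frac{\min_K\overline F_0(K)}{m_n\log n}\to\overline\lambda,\qquad\frac{\min_KF_0(K)}{m_n\log n}\to\lambda,\qquad\frac{\hat K}{m_n}\to1.$$
*In particular, the ratio of the two minima tends to $2$ under (A). Every minimizer of $F_0(K)$ is at least $(1-o_p(1))m_n$.*

*Under (B), the unweighted empirical distribution of the points $\bar\mu_k/(\tau\sqrt{m_n\tanh\delta})$, $k\le\hat K$, converges weakly in probability to the semicircle law $\frac1{2\pi}\sqrt{4-x^2}\,dx$ on $[-2,2]$.*

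In general dimension we use the following condition.

**(C) Generic densities.** Let $f_0$ be a probability density on $[-1,1]^M$, and let $0<2^Mc<\inf f_0$. The density of $G$ on this cube is
$$f_0+c\sum_{\alpha\ne0}2^{-|\alpha|}Z_\alpha\,\mathrm{Le}_\alpha.$$
Here $\alpha$ is a multi-index, $\mathrm{Le}_\alpha$ is the product Legendre polynomial with supremum norm one, and the $Z_\alpha$ are independent and uniform on $[-1,1]$. They are drawn once, before the samples.

**Theorem 3** *Let $M\ge1$, assume (C), and put*
$$V_n=\frac{(\log n)^{M+1}}{2(M+1)!\,(\log\log n)^M}.$$
*For almost every $G$,*
$$\min_KF_0(K)=(1+o_p(1))V_n,\qquad\min_K\overline F_0(K)\ge(M+1-o_p(1))V_n.$$

The last theorem explains the constant $\delta$. Let $G_\tau=N(0,\tau^2)$, and let $p_\tau$ be the density of $N(0,1+\tau^2)$.

**Theorem 4** *Let $M=1$, $\tau>0$ and $\delta=\mathrm{arccosh}(1+\tau^{-2})$. There are $c,C>0$, depending only on $\tau$, such that for all $m\ge1$,*
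$$ce^{-2\delta m}\le\inf_Ph(P,G_\tau)^2\le\inf_P\int\frac{(p_P-p_\tau)^2}{p_\tau}\le Cme^{-2\delta m},$$
*where $P$ ranges over probability measures with at most $m$ atoms.*

## 6. Proofs of the Theorems

Write $L=\log n$. Throughout, $K\le K_n^{\max}$, and $\varepsilon\in(0,1/4)$ is fixed until the end of each argument. Error terms $o(\cdot)$ may depend on $\varepsilon$ and are uniform over the measures considered. Constants in $O(\varepsilon)$ do not depend on $\varepsilon$.

### 6.1 Reduction to Deterministic Problems

The first lemma shows that overfitting does not affect the leading terms.

**Lemma 5** *Suppose $\int e^{c|\mu|^2}dG<\infty$ for some $c>0$. With probability tending to one, every probability measure $P$ satisfies*
$$nH_n(P)\ge nh(P,G)^2-CL^{M+1},\qquad nH_n(P)\ge-CL^M\log L.$$

Call a positive measure $P$ *admissible* if $nh(P,G)^2\le L^{M+3}$. Define the cost of a component by
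$$c_n(a,\mu)=\phi_0L+\Big(\frac{M+1}2-\phi_0\Big)\log(1+na)+\frac{\xi_0}2|\mu-\nu_0|^2.$$
For $0\le a\le1$,
$$c_n(a,\mu)\ge\min\{\phi_0,(M+1)/2\}L-C.\tag{3}$$

Let $b_1,\dots,b_K$ be independent gamma variables with shape $\phi_0$ and rate $K\phi_0$, and let the $\mu_k$ follow their prior. Put $P^\sharp=\sum_kb_k\delta_{\mu_k}$. After normalization, $P^\sharp$ has the prior law of $P_\theta$.

**Lemma 6** *Assume the hypothesis of Lemma 5.*

*(a) With probability tending to one, the following hold for all $K$. If $\overline F_0(K)\le L^{M+2}$, then $P_{\bar\theta}$ is admissible and*
$$\overline F_0(K)\ge\sum_kc_n(\bar a_k,\bar\mu_k)-o(KL)-CL^M\log L.$$
*In all cases,*
$$e^{-F_0(K)}\le e^{CL^M\log L}\Pr(P^\sharp\text{ is admissible})+e^{-L^{M+2}}.$$

*(b) Let $K=K_n$ and $\eta_n\to0$ be deterministic. If a deterministic positive measure $P=\sum_{k\le K}a_k\delta_{\mu_k}$ satisfies $nh(P,G)^2\le\eta_n$, then*
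$$\overline F_0(K)\le\sum_kc_n(a_k,\mu_k)+O_p(K\log2K+L).$$
*Also $F_0(K)\le-\log\Pr\big(nh(P^\sharp,G)^2\le\eta_n\big)+o_p(1)$.*

### 6.2 Hermite Coordinates

Let $M=1$. For $\tau>0$ put
$$\cosh\delta=1+\tau^{-2},\quad s=\tanh\delta,\quad t=\frac\mu{\tau\sqrt s},\quad\gamma=e^{-st^2/2},\quad w=e^{-(1-s)t^2/2}.$$
We use $t$ and $\mu$ interchangeably as coordinates. Thus $\gamma=e^{-\mu^2/2\tau^2}$ and $G_\tau=\sqrt{s/2\pi}\,\gamma\,dt$.

Let $\psi_k(t)$ be the orthonormal Hermite functions, with $\psi_0\propto e^{-t^2/2}$, and recall that $|\psi_k|\le1$. Put $T_k=\psi_k/\gamma$. This is $w$ times a polynomial of degree $k$.

**Lemma 7** *(a) If a finite signed measure $\nu$ satisfies $\sum_ke^{-k\delta}(\int|T_k|d|\nu|)^2<\infty$, then*
$$\int\frac{p_\nu^2}{p_\tau}=c_\delta\sum_{k\ge0}e^{-k\delta}\Big(\int T_kd\nu\Big)^2,\qquad c_\delta=\frac{\sqrt{\pi(1-e^{-2\delta})}}s.$$
*(b) If $P,P'$ are finite positive measures and $p_{P'}\le Ap_\tau$, then*
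$$\Big|\int T_k\,d(P-P')\Big|\le2\sqrt A\,e^{k\delta/2}h(P,P')+2e^{k\delta}h(P,P')^2.$$

For a real polynomial $q$, let $\|q\|^2=\int q^2e^{-t^2/2}dt$. If $\deg q<m$, then
$$\|tq\|^2\le4m\|q\|^2,\qquad q^2e^{-t^2/2}\le m\|q\|^2,\qquad q^2w=\sum_{k\le2m-2}y_kT_k\ \text{ with }|y_k|\le\|q\|^2.\tag{4}$$
The first bound follows from the three-term recurrence. The second follows by expanding $qe^{-t^2/4}$ in the functions $\psi_k(t/\sqrt2)$. The third follows from $y_k=\int q^2e^{-t^2/2}\psi_k\,dt$.

We also use two facts about the $m$-point Gauss rule of a positive measure with infinite support (Szegő, 1975). It has positive weights and is exact in degrees below $2m$. By Hermite interpolation, it does not overestimate the integral of a function whose $2m$-th derivative is nonnegative.

**Proof of Theorem 4.** Given $P$, choose $q$ of degree $m$ that vanishes at its atoms, with $\|q\|=1$. Write $h=h(P,G_\tau)$. By (4) and Lemma 7(b),
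$$\sqrt{s/2\pi}=\int q^2w\,d(G_\tau-P)\le C(e^{m\delta}h+e^{2m\delta}h^2).$$
This gives the lower bound. The middle inequality is standard.

For the upper bound, let $wP$ be the $m$-point Gauss rule of $wG_\tau=\sqrt{s/2\pi}\,e^{-t^2/2}dt$. Its nodes satisfy $t^2\le4m$, so
$$\int\frac{dP}\gamma\le e^2\int e^{(1-1/m)t^2/2}w\,dP\le C\int e^{-t^2/2m}dt\le C\sqrt m.\tag{5}$$
Also $\int|T_k|dG_\tau\le C\sqrt{k+1}$, by the Cauchy–Schwarz inequality and $\int t^2\psi_k^2dt=k+\frac12$. In Lemma 7(a) for $P-G_\tau$, the terms with $k<2m$ vanish and the rest sum to at most $Cme^{-2\delta m}$. The square of $P(R)-1$ obeys the same bound, so normalizing $P$ only changes $C$. ∎

Rescaled Gauss–Hermite rules and squared polynomials vanishing at the nodes were used in a similar way, for integration with Gaussian kernels, by Karvonen, Oates and Girolami (2021). Here the scale $\tau\sqrt s$ makes the two exponents agree.

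### 6.3 Lemmas

Assume (A) or (B). We use the coordinates of Section 6.2 with parameter $\tau_n$, where
$$\tau_n=\tau\ \text{ under (B)},\qquad\tau_n^2=L^{2/\rho-1}\sqrt{\log L}\ \text{ under (A)}.$$
In both cases $\delta$ is bounded below and $2\delta m_n/L\to1$. When $\rho=\infty$, translate the data and $\nu_0$ so that the interval in (A) has $0$ in its interior.

Let $G_n$ be the restriction of $G$ to $|\mu|\le C_0L^{1/\rho}$, where $C_0$ is large and $\rho=2$ under (B). Put
$$W_n=m_nL,\quad u_k(P)=\int T_k\,d(P-G_n),\quad D_m(P)=\det\Big(\int t^{i+j}w\,dP\Big)_{0\le i,j<m},\quad\Lambda_m=\prod_{k<m}k!.$$
Take $\varepsilon$ so small that $4\beta(1+\varepsilon)<1$. For a measure $\sum_{j=1}^ma_j\delta_{\mu_j}$ with $m/m_n\to\omega$, consider the properties
$$\log D_m\ge\log\Lambda_m-o(W_n),\tag{6}$$
$$\sum_j\log a_j=-\beta\omega^2W_n+o(W_n),\qquad\sum_j\log(1+na_j)=(\omega-\beta\omega^2)W_n+o(W_n),\tag{7}$$
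$$\tfrac12\sum_j(\mu_j-\nu_0)^2\ge\tau^2\beta\omega^2W_n-o(W_n).\tag{8}$$

The next lemma says that every mixture that fits well contains a nearly rigid configuration of about $m_n$ components.

**Lemma 8** *Let $\omega=1-3\varepsilon$ and $m=\lfloor\omega m_n\rfloor$. For large $n$, every admissible $P=\sum_{k\le K}a_k\delta_{\mu_k}$ satisfies*
$$|u_k(P)|\le n^{o(1)}(e^{k\delta}/n)^{1/2}\qquad(k<2m).\tag{9}$$
*Moreover, it has $m$ components with distinct means that satisfy (6)–(8). Under (B), the empirical distribution of their coordinates $t_j/\sqrt m$ tends to the semicircle law.*

Conversely, slightly more components suffice, and they leave room for perturbation.

**Lemma 9** *Let $\omega=1+\varepsilon$ and $m=\lceil\omega m_n\rceil$, and let $n$ be large.*

*(a) For every $u\in R^{2m}$ with $\max_k|u_k|\le n^{-\varepsilon/3}$, there is a positive measure $P_u$ with exactly $m$ atoms such that $u_k(P_u)=u_k$ for $k<2m$ and $\int dP_u/\gamma\le n^{o(1)}$. It satisfies (6)–(8), with equality up to $o(W_n)$.*

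*(b) If a positive measure $P$ satisfies $\int dP/\gamma\le n^{o(1)}$ and $e^{-k\delta}u_k(P)^2\le n^{-1-\varepsilon}$ for $k<2m$, then $nh(P,G)^2\le n^{-\varepsilon+o(1)}$.*

**Lemma 10** *Let $S$ be a set of $m\le2m_n$ indices. The vector $(\sum_{j\in S}b_jT_k(\mu_j))_{k<2m}$ has a density. At the image of a measure $P=\sum_{j=1}^ma_j\delta_{\mu_j}$ with exactly $m$ atoms, this density equals*
$$e^{o(W_n)}\Big(\frac{\Lambda_m}{D_m(P)}\Big)^2\prod_ja_j^{\phi_0}\exp\Big(-K\phi_0a_j-\frac{\xi_0}2(\mu_j-\nu_0)^2\Big).$$

### 6.4 Upper and Lower Bounds in One Dimension

**Proof of Theorems 1 and 2.** Note that $L\log L=o(W_n)$ and $W_n=O(L^2)$. Put
$$\overline\lambda(\omega)=\omega+(\phi_0+\xi_0\tau^2-1)\beta\omega^2.$$
Components satisfying (7) and (8) have total cost at least $\overline\lambda(\omega)W_n-o(W_n)$, with equality if (8) is an equality.

*Variational lower bound.* Take $\omega$ and $m$ as in Lemma 8. Combine that lemma with Lemma 6(a), and use (3) for the other components. With probability tending to one, every $K$ with $\overline F_0(K)\le L^3$ satisfies $K\ge m$ and
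$$\overline F_0(K)\ge(\overline\lambda(1-3\varepsilon)-o(1))W_n+(K-m)(\min\{1,\phi_0\}-o(1))L.\tag{10}$$

*Variational upper bound.* Take $\omega$ and $m$ as in Lemma 9, and let $m\le K=O(m_n)$. Start from $P_u$ with $u=0$, for which $nh(P_u,G)^2\to0$.

If $\phi_0\le1$, add $K-m$ components with weight zero and mean $\nu_0$. Each costs $\phi_0L$. If $\phi_0>1$, split the heaviest atom into $K-m+1$ equal parts. Its weight lies between $1/(2m)$ and $n^{o(1)}\gamma$, so its mean satisfies $\mu^2=o(L)$, and each part costs $L+o(L)$. Lemma 6(b) gives
$$\overline F_0(K)\le\overline\lambda(1+\varepsilon)W_n+(K-m)\min\{1,\phi_0\}L+o_p(W_n).\tag{11}$$

*Bayesian lower bound.* Take $\omega$ and $m$ as in Lemma 8. If $P^\sharp$ is admissible, some set $S$ of $m$ components satisfies (6)–(8). There are at most $K^m=e^{o(W_n)}$ choices of $S$.

Fix $S$ and condition on the other components. By (9), the vector of Lemma 10 must lie in a box of logarithmic volume
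$$\sum_{k<2m}\frac{k\delta-L}2+o(W_n)=-\Big(\omega-\frac{\omega^2}2\Big)W_n+o(W_n).$$
At points satisfying (6)–(8), its density is at most $\exp\{-(\phi_0+\xi_0\tau^2)\beta\omega^2W_n+o(W_n)\}$. Lemma 6(a) therefore gives, with probability tending to one and for all $K$,
$$F_0(K)\ge(\lambda-O(\varepsilon))W_n.\tag{12}$$
If $K<m$, no measure with $K$ atoms is admissible, so $F_0(K)\ge L^3$.

*Bayesian upper bound.* Take $\omega$ and $m$ as in Lemma 9, and let $m\le K=O(m_n)$. Require $b_j\le n^{-\varepsilon}$ and $|t_j|\le1$ for all $j>m$. This event has probability at least $e^{-O(\varepsilon)W_n}$. On it, these components contribute at most $2Kn^{-\varepsilon}$ to the integrals of $1/\gamma$ and of each $|T_k|$. Condition on them, and require further that
$$|u_k(P^\sharp)|\le n^{-\varepsilon/2}\min\{1,(e^{k\delta}/n)^{1/2}\}\qquad(k<2m).$$
For the vector of the first $m$ components, this defines a box of logarithmic volume at least
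$$-\varepsilon mL-\frac{L^2}{4\delta}-\frac L2=-\Big(\frac12+O(\varepsilon)\Big)W_n.$$

By Lemma 9(a), every point of the box comes from a measure $P_u$. It comes from no other $m$-atomic measure, because $2m$ moments determine such a measure. By Lemma 9(b), the resulting $P^\sharp$ has $nh(P^\sharp,G)^2\le n^{-\varepsilon/2}$, and in particular its mass is at most 2. Lemma 10 now bounds the density on the box below by $\exp\{-(\phi_0+\xi_0\tau^2)\beta\omega^2W_n-o(W_n)\}$. Lemma 6(b) gives
$$F_0(K)\le(\lambda+O(\varepsilon))W_n+o_p(1).\tag{13}$$

*Conclusion.* Letting $\varepsilon\to0$ in (10)–(13) proves Theorem 1. Taking $K=\lceil(1+\varepsilon)m_n\rceil$ in (11) and (13) gives the two minima in Theorem 2. The remark after (12) gives the statement about minimizers of $F_0$.

By (10) and (11), with probability tending to one,
$$\lfloor(1-3\varepsilon)m_n\rfloor\le\hat K\le(1+O(\varepsilon))m_n.$$
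Hence $\hat K/m_n\to1$, and the components supplied by Lemma 8 make up all but a fraction $O(\varepsilon)$ of the fitted ones. Letting $\varepsilon\to0$ gives the semicircle law. ∎

### 6.5 General Dimension

**Proof of Theorem 3.** Put $\ell=L/\log L$ and $d_k=\binom{k+M}M$. Then
$$\frac12\sum_{|\alpha|\le\ell}(L-|\alpha|\log L)\sim V_n,\qquad\frac{\ell^ML}{2M!}=(M+1)V_n.\tag{14}$$
For $k\le\ell$, the moments $\int\mu^\alpha dG$ with $1\le|\alpha|\le k$ are a triangular affine function of the corresponding $Z_\alpha$. The diagonal entries are at least $C^{-k}$. So these moments have a joint density bounded by $C^{kd_k}=e^{o(V_n)}$.

*Step 1: admissibility controls moments.* Let $P$ be admissible, let $R=C\sqrt L$ with $C$ large, and let $P^R$ be the restriction of $P$ to $|\mu|\le R$. We have
$$P(|\mu|>R)\le2\int_{|x|>R}p_P\le4\int_{|x|>R}p_0+4h(P,G)^2\le n^{-1+o(1)}.$$
Hence $\|p_{P^R}-p_0\|_1\le n^{-1/2+o(1)}$.

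The Hermite polynomials satisfy $\int\mathrm{He}_\alpha(x)g(x-\mu)dx=\mu^\alpha$ and $|\mathrm{He}_\alpha(x)|\le(|x|+\sqrt{|\alpha|})^{|\alpha|}$. Integrate $\mathrm{He}_\alpha$ against $p_{P^R}-p_0$, for $|\alpha|\le\ell$. On $|x|\le2R$ use the $L^1$ bound. By the Cauchy–Schwarz inequality, the region $|x|>2R$ contributes at most $(CR)^{|\alpha|}/n$. Thus, uniformly in $G$,
$$\Big|\int\mu^\alpha d(P^R-G)\Big|\le n^{o(1)}(L^{|\alpha|}/n)^{1/2}\qquad(|\alpha|\le\ell).\tag{15}$$

*Step 2: Bayesian lower bound.* By (14), (15) and the density bound, a fixed $P$ is admissible for a set of $G$ of probability at most $e^{-V_n+o(V_n)}$. By Fubini's theorem, the same bound holds for the mean over $G$ of $\sum_K\Pr(P^\sharp\text{ is admissible})$.

Since $V_n/L\to\infty$, Markov's inequality and the Borel–Cantelli lemma show that, for almost every $G$, this sum is eventually at most $e^{-(1-\varepsilon)V_n}$. Lemma 6(a) gives the lower bound. This averaging argument follows Rissanen (1986).

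*Step 3: Bayesian upper bound.* Let $k=\lceil(1+\varepsilon)\ell\rceil$. Write $G$ as a positive multiple of Lebesgue measure on the cube plus a positive remainder. Replace the first part by the product Gauss–Legendre rule with $(k+1)^M$ nodes, whose weights are at least $k^{-C}$. By Carathéodory's theorem, replace the remainder by at most $d_k$ atoms in the cube with the same moments up to degree $k$. The resulting measure $P^\circ$ has $K=O(\ell^M)$ components and matches the moments of $G$ up to degree $k$.

Evaluate the orthonormal Legendre polynomials of degree at most $k$ at the Gauss nodes, and multiply each row by the square root of its quadrature weight. This matrix has orthonormal columns. Choose a set $S$ of $d_k$ rows with the largest absolute determinant. By Cramer's rule, every row is a combination of these with coefficients in $[-1,1]$. The selected submatrix therefore has an inverse of norm at most $k^C$. Changing to monomials costs a factor $C^k=n^{o(1)}$. So the matrix $(\mu_j^\alpha)_{|\alpha|\le k,\,j\in S}$ and its inverse have norm at most $n^{o(1)}$.

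Require all means of $P^\sharp$, and all its weights outside $S$, to lie within $n^{-\varepsilon}$ of those of $P^\circ$. This has probability at least $e^{-O(\varepsilon)V_n}$ and preserves the matrix bounds. Conditionally, the errors $v_\alpha=\int\mu^\alpha d(P^\sharp-G)$ are affine in $(b_j)_{j\in S}$. The preimage of the box
$$|v_\alpha|\le n^{-\varepsilon/2}\min\{1,(\alpha!/n)^{1/2}\}\qquad(|\alpha|\le k)$$
lies within $n^{-\varepsilon/2+o(1)}$ of the weights of $P^\circ$. There the joint gamma density is at least $e^{-o(V_n)}$. Since $\log\alpha!=|\alpha|\log L+o(L)$ uniformly for $|\alpha|\le k$, (14) shows that the box has conditional probability at least $e^{-(1+O(\varepsilon))V_n}$.

On this event $|v_\alpha|\le C^{|\alpha|+1}$ for all $\alpha$, and hence
$$\int\frac{(p_{P^\sharp}-p_0)^2}g=\sum_\alpha\frac{v_\alpha^2}{\alpha!}\le n^{-1-\varepsilon+o(1)}.$$
On $|x|\le R$ we have $p_0\ge n^{-o(1)}g$. On $|x|>R$, the Cauchy–Schwarz inequality bounds the integral of $|p_{P^\sharp}-p_0|$ by $n^{-2}$. So $nh(P^\sharp,G)^2\le n^{-\varepsilon+o(1)}$, and Lemma 6(b) gives the upper bound.

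*Step 4: variational lower bound.* Now let $k=\lfloor(1-2\varepsilon)\ell\rfloor$, and let $k'$ be the largest even integer at most $(1-\varepsilon)\ell$. Let $P$ be admissible with $K$ components. By (15), $\int\|\mu\|_\infty^{k'}dP^R\le2M$.

Consider a moment of $P^R$ of degree at most $k$. Components with $\|\mu\|_\infty>L^\varepsilon$ contribute at most $2ML^{\varepsilon(k-k')}=n^{-\varepsilon^2+o(1)}$. The other components of weight below $n^{-2\varepsilon}$ contribute at most $Kn^{-\varepsilon}$. So a set of components, each of weight at least $n^{-2\varepsilon}$, reproduces the moments of $G$ up to degree $k$ within $\eta=n^{-\varepsilon^2/2}$.

We claim that, for almost every $G$ and all large $n$, this requires more than $N=\lfloor(1-\varepsilon)d_k/(M+1)\rfloor$ components. We use the following bound (Warren, 1968; Alon, 1995): $J$ polynomials of degree at most $d$ in $p\le J$ real variables realize at most $(8edJ/p)^p$ sign vectors in $\{-,0,+\}^J$.

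The $d_k-1$ nonconstant moments of $N$ atoms are polynomials of degree at most $k+1$ in $p=(M+1)N$ variables. Subtract from them the levels of a grid of mesh $\eta$ on $[-2,2]^{d_k-1}$. The bound shows that the moment vectors meet at most $(Ckd_k/\eta)^p$ cells. The probability that the moments of $G$ lie within $\eta$ of these cells is at most
$$(Ckd_k/\eta)^p(3\eta)^{d_k-1}e^{o(V_n)}\le\eta^{\varepsilon d_k}e^{o(V_n)}\le e^{-c_\varepsilon V_n}.$$
This is summable in $n$, which proves the claim.

A component of weight at least $n^{-2\varepsilon}$ costs at least $(M+1)(1-2\varepsilon)L/2-C$. By Lemma 6(a), (3) and (14), with probability tending to one,
$$\min_K\overline F_0(K)\ge(1-O(\varepsilon))(M+1)V_n.$$
Let $\varepsilon\to0$ along a sequence. ∎

## 7. Discussion

We discuss four topics.

### 7.1 Comparison to Bayesian Learning

The proof explains the factor two under (A). The data determine about $2m_n$ coordinates, the $k$-th with precision $(e^{k\delta}/n)^{1/2}$. Bayesian learning pays $(\log n-k\delta)/2$ for this coordinate, which averages to $(\log n)/4$. The variational posterior is as narrow as if the labels had been observed, so it pays $(\log n)/2$ for every parameter.

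In dimension $M$, most multi-indices have degree near the cutoff, where the coordinates are barely determined. The Bayesian average then falls to $(\log n)/(2(M+1))$, which gives the factor in Theorem 3.

### 7.2 Effect of Hyperparameters

For a finite true mixture, only $\phi_0$ affects the leading term. Under (B) the precision $\xi_0$ also does, because a positive fraction of the components must lie at distance of order $\sqrt{\log n}$ from the origin. This cost is the same for both methods, so the difference
$$\overline\lambda-\lambda=\tfrac12-\beta\in(\tfrac14,\tfrac12]$$
does not depend on the hyperparameters. No fixed choice of them removes the variational error in one dimension. The threshold $\phi_0=(M+1)/2$ of Watanabe and Watanabe (2006) reappears in Theorem 1, in the cost of components beyond $m_n$.

### 7.3 Application to Finite Constellations

Wu and Verdú (2010) asked how fast inputs with $m$ values approach the capacity of the Gaussian channel with power $\tau^2$. For an input law $P$ with $\int\mu^2dP\le\tau^2$, the gap to capacity is
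$$\mathrm{KL}(p_P\|p_\tau)+\frac{\tau^2-\int\mu^2dP}{2(1+\tau^2)}.$$
By Theorem 4 this is at least $ce^{-2\delta m}$.

For the converse, take the measure built in that proof, and let $\chi^2$ be its chi-square error. Its second moment is $\tau^2+O(\chi)$, so a dilation by $1+O(\chi)$ makes it exactly $\tau^2$. For $z$ near one, $\partial_zg(\cdot-z\mu)$ has norm in $L^2(1/p_\tau)$ at most
$$C(1+\mu^2)e^{z^2\mu^2/(2+4\tau^2)}\le C/\gamma.$$
By (5), the dilated measure has chi-square error at most $Cm^2e^{-2\delta m}$. The smallest gap is therefore $\exp\{-2m\,\mathrm{arccosh}(1+\tau^{-2})+O(\log m)\}$.

### 7.4 Remaining Problems

For $M\ge2$ we have only a lower bound on the variational constant. Its exact value is tied to the minimal size of positive cubature rules. We have not treated tails heavier than Gaussian, learned variances, or the variational generalization error. All results concern the global minimum of (1), which the iterative algorithm need not reach.

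## 8. Conclusion

We compared variational and exact Bayesian learning of Gaussian location mixtures when the true mixture is infinite. In one dimension, under (A) or (B), we found both leading constants and the number of components that variational Bayes selects. The minimized variational complexity is asymptotically twice the Bayesian one under (A), and at least $M+1$ times the Bayesian one for almost every mixing density of the form (C).

## Appendix A.

### Proof of Lemma 5

Choose $X=C\sqrt L$ so that the event $\Omega=\{\max_i|x_i|\le X\}$ has probability tending to one, and put $\eta=n^{-3}$. Each $p_P$ is entire, with $|p_P(z)|\le e^{|z|^2/2}$. By Cauchy's estimate along rays, its Taylor polynomial of a suitable degree $O(L)$ approximates it within $\eta$ on the ball $|x|\le X$.

Let $f_P$ be this polynomial plus $\eta$, restricted to the ball. Then $p_P\le f_P\le p_P+2\eta$ there. The map $P\mapsto f_P$ is affine, with values in a space of dimension $d=O(L^M)$.

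The functions $f_P$ have a uniform $\eta$-net of size at most $(3/\eta)^d=e^{O(L^{M+1})}$. Add $\eta$ to each net element. Then every $P$ has a net element $f$ with $p_P\le f\le p_P+4\eta$ on the ball. By Markov's inequality, with probability tending to one, all net elements satisfy
$$\prod_i\sqrt{f(x_i)/p_0(x_i)}\le e^{CL^{M+1}}\Big(\int\sqrt{fp_0}\Big)^n.$$
Since $\int\sqrt{fp_0}\le1-h(P,G)^2/2+o(1/n)$, the first inequality follows.

For the second inequality, it now suffices to treat $P$ with $nh(P,G)^2\le L^{M+2}$. We use the contraction argument of Blum and Kalai (1999). Let $\mathcal F$ be the convex set of functions $f_{P'}$ with $P'=(P+G)/2$ for such $P$. Let $U$ be the uniform distribution on $\mathcal F$ within its affine hull. On $\Omega$, the function $\Phi(f)=\sum_i\log(f(x_i)/p_0(x_i))$ is concave.

The ratio $y=\sqrt{p_{P'}/p_0}$ is at least $1/\sqrt2$, so $|\log y-(y-1)|\le(y-1)^2$. With $h=h(P',G)$, we have $E(y-1)=-h^2/2$ and $E(y-1)^2=h^2$. Hence $E|nH_n(P')|=O(L^{M+2})$. Also $\Phi(f_{P'})\ge-nH_n(P')$ on $\Omega$, and $E[1_\Omega e^{\Phi(f)}]=(\int f)^n\le2$. By Fubini's theorem and Markov's inequality, with probability tending to one,
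$$U\{\Phi\ge-L^{M+3}\}\ge\tfrac12,\qquad\int e^\Phi dU\le L.$$
Put $\zeta=L^{-M-3}$. For every $f^*\in\mathcal F$, contracting $\mathcal F$ toward $f^*$ gives
$$L\ge\zeta^d\int e^{\Phi((1-\zeta)f^*+\zeta f)}U(df)\ge\tfrac12\zeta^de^{(1-\zeta)\Phi(f^*)-1}.$$
Thus $\sup_{\mathcal F}\Phi\le CL^M\log L$. Finally, concavity of the logarithm gives $-nH_n(P)\le-2nH_n(P')\le2\Phi(f_{P'})$. ∎

### Proof of Lemma 6

We follow Lemmas 5 and 6 of Watanabe and Watanabe (2006), keeping track of the dependence on $K$. Let $r$ have the form (2), and let $\Psi$ be the digamma function. The Dirichlet part of $\mathrm{KL}(r\|\varphi)$ is
$$\sum_k\{n_k\Psi(n_k+\phi_0)-\log\Gamma(n_k+\phi_0)\}-n\Psi(n+K\phi_0)+\log\frac{\Gamma(n+K\phi_0)\Gamma(\phi_0)^K}{\Gamma(K\phi_0)}.$$
Use Stirling's formula and $0<\log x-\Psi(x)<1/x$. Each term in braces is $n_k-(\phi_0-\frac12)\log(1+n_k)+O(1)$, and the rest is $K\phi_0L-n+O(K\log2K+L)$. The $k$-th normal factor contributes $\frac M2\log(1+n_k)+\frac{\xi_0}2|\bar\mu_k-\nu_0|^2+O(1)$. Hence
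$$\mathrm{KL}(r\|\varphi)=\sum_kc_n(n_k/n,\bar\mu_k)+O(K\log2K+L).\tag{16}$$
The same holds with $\bar a_k=(n_k+\phi_0)/(n+K\phi_0)$ in place of $n_k/n$.

(a) Jensen's inequality in (1) gives $\overline F_0\ge\mathrm{KL}(r\|\varphi)+nH_n(P_{\bar\theta})$. The variational claims follow from Lemma 5, (16) and $\mathrm{KL}\ge0$. Lemma 5 also gives
$$e^{-F_0}\le e^{CL^M\log L}\,\varphi\{nh(P_\theta,G)^2\le2L^{M+2}\}+e^{-L^{M+2}}.$$
The mass of $P^\sharp$ is independent of its normalization, and lies in $[1,1+1/n]$ with probability at least $c/n$. So the prior probability above is at most $Cn\Pr(P^\sharp\text{ is admissible})$.

(b) If $P$ has mass $z$, then $h(P/z,P)=|\sqrt z-1|\le h(P,G)$. Normalization therefore at most doubles the distance to $G$, and it changes each cost by $O(1)$. We may assume $P=P_\theta$. The $n$-fold products satisfy
$$\|p_P^{\otimes n}-p_0^{\otimes n}\|_1=E|e^{-nH_n(P)}-1|\le2\sqrt n\,h(P,G)\to0.\tag{17}$$
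Averaging (17) over the prior conditioned on $\{nh(P_\theta,G)^2\le4\eta_n\}$ proves the bound on $F_0$.

For $\overline F_0$, use (2) with $n_k=na_k$ and $\bar\mu_k=\mu_k$. If $a_k>0$, the $k$-th exponential in (1) is at least $a_kg(x_i-\mu_k)e^{-2/n_k-K\phi_0/n}$. By Jensen's inequality,
$$\overline F_0\le\mathrm{KL}(r\|\varphi)+nH_n(P)+K\phi_0+\frac2n\sum_{i,k}\frac{g(x_i-\mu_k)}{p_P(x_i)}.$$
The last term has mean $2K$ under $p_P^{\otimes n}$. By (17) it is $O_p(K)$ under $p_0^{\otimes n}$, and $nH_n(P)=o_p(1)$. Now use (16). ∎

### Proof of Lemma 7

Put $\mathcal K(\mu,\mu')=\int g(x-\mu)g(x-\mu')/p_\tau(x)\,dx$. Draw $x$ from $p_\tau$, and then draw $\mu,\mu'$ independently from the posterior for the prior $G_\tau$. This pair is normal with correlation $\tau^2/(1+\tau^2)=1/\cosh\delta$, and its density with respect to $G_\tau\otimes G_\tau$ is $\mathcal K$. Hence
$$\gamma(\mu)\gamma(\mu')\mathcal K(\mu,\mu')=\frac1s\exp\Big(-\frac{t^2+t'^2}{2\tanh\delta}+\frac{tt'}{\sinh\delta}\Big)=c_\delta\sum_ke^{-k\delta}\psi_k(t)\psi_k(t'),$$
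where the last step is Mehler's formula. Dividing by $\gamma(\mu)\gamma(\mu')$ and integrating against $\nu\otimes\nu$ proves (a).

For (b), let $c'=c_\delta\sqrt{s/2\pi}=\sqrt{(1+e^{-2\delta})/2}$, and define
$$f_k(x)=\frac{e^{k\delta}}{c'\,p_\tau(x)}\int g(x-\mu)\psi_k\,dG_\tau.$$
Since $|\psi_k|\le1$, we have $|f_k|\le2e^{k\delta}$. The expansion of $\mathcal K$ gives $\int f_k(x)g(x-\mu)dx=T_k(\mu)$. Consequently
$$\int f_k^2p_\tau=\frac{e^{k\delta}}{c'}\int T_k\psi_k\,dG_\tau\le e^{k\delta}.$$
Put $v=|\sqrt{p_P}-\sqrt{p_{P'}}|$, so that $|p_P-p_{P'}|\le2v\sqrt{p_{P'}}+v^2$. Multiply by $|f_k|$, integrate, and apply the Cauchy–Schwarz inequality. ∎

### Auxiliary Estimates

Let $J_n=\{|t|\le10\sqrt{m_n}\}$. Conditions (A) and (B) imply
$$(G-G_n)(R)\le n^{-2},\qquad\int dG_n/\gamma\le n^{o(1)},\qquad G_n\ge n^{-o(1)}\gamma\,dt\ \text{ on }J_n,\tag{18}$$
$$p_{G_n}\le n^{o(1)}p_{\tau_n}\ \text{ on }R,\qquad p_0\ge n^{-o(1)}p_{\tau_n}\ \text{ on }|x|\le C\sqrt L,\tag{19}$$
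for every fixed $C$.

The first bound of (18) is Markov's inequality. Under (B), the other two hold because $\mu^2=O(L)$ on the sets involved and the $\varepsilon$ in (B) is arbitrary. Under (A), we have $\mu^2/\tau_n^2=o(L)$ on the support of $G_n$, and $|\mu|=o(L^{1/\rho})$ on $J_n$.

The first bound of (19) follows from (18) and $g(x-\mu)\gamma(\mu)\le Cp_{\tau_n}(x)$. Under (B), the second follows by convolving the lower bound on $G$. Under (A), it follows from $p_0(x)\ge ce^{-(|x|+C)^2/2}$ and $\tau_n\to0$.

Next, let $m\le2m_n$, and suppose that $|u_k(P)|\le n^{-\varepsilon/3}$ for $k<2m$. Then
$$n^{-o(1)}\|q\|^2\le\int q^2w\,dP\le n^{o(1)}\|q\|^2\qquad(\deg q<m).\tag{20}$$
Indeed, by the first bound in (4), $J_n$ carries at least half of $\|q\|^2$. Together with the second bound in (4) and with (18), this proves (20) for $G_n$. By the third part of (4), replacing $G_n$ by $P$ changes the integral by at most $2mn^{-\varepsilon/3}\|q\|^2$.

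The Hankel determinant of $e^{-t^2/2}dt$ is $(2\pi)^{m/2}\Lambda_m$. So (20) implies
$$\log D_m(P)=\log\Lambda_m+o(W_n).\tag{21}$$

**Lemma 11** *Let $m/m_n\to\omega>0$ with $4\beta\omega<1$. Suppose that $\sum_{j=1}^ma_j\delta_{\mu_j}$ satisfies (6) and $a_j\le n^{o(1)}\gamma(\mu_j)$ for all $j$. Then (7) holds, and (8) holds with equality up to $o(W_n)$. Under (B), the empirical distribution of the $t_j/\sqrt m$ tends to the semicircle law.*

**Proof** Let $\Delta(t)=\prod_{i<j}(t_j-t_i)$ and $\mathcal E(t)=\Delta(t)^2e^{-\sum t_j^2/2}$. Then $D_m=\mathcal E(t)\prod_j(a_j/\gamma(\mu_j))$. Write $\Delta$ as a determinant of orthonormal Hermite polynomials and apply Hadamard's inequality. This gives, for every $t\in R^m$,
$$\log\mathcal E(t)\le\log\Lambda_m+O(m\log m).\tag{22}$$
With the hypotheses, we obtain
$$\log\mathcal E(t)=\log\Lambda_m+o(W_n),\qquad\sum_j\Big|\log\frac{a_j}{\gamma(\mu_j)}\Big|=o(W_n).\tag{23}$$
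Put $z=\sum_jt_j^2/(m(m-1))$. By homogeneity,
$$\log\mathcal E(t)=\log\mathcal E(t/\sqrt z)-\tfrac12m(m-1)(z-1-\log z).$$
Thus $m^2(z-1-\log z)=o(W_n)$. Since $m=O(L)$, it follows that $\sum_jt_j^2=m^2+o(W_n)$. Also $sm^2/2=\beta\omega^2W_n+o(W_n)$. Together with (23), these give the first part of (7) and equality in (8).

Under (B), put $x_j=t_j/\sqrt m$ and $f(x,y)=(x^2+y^2)/4-\log|x-y|$. Since $\log\Lambda_m=\frac12m^2\log m-\frac34m^2+o(m^2)$, (23) gives
$$m^{-2}\sum_{i\ne j}f(x_i,x_j)\le\tfrac34+o(1).$$
The empirical distributions are tight, because their second moments tend to one. Truncating $f$ from above shows that every limit $\nu$ satisfies $\iint f\,d\nu\,d\nu\le3/4$. The minimum of this energy over probability measures is $3/4$, and only the semicircle law attains it (Ben Arous and Guionnet, 1997). This proves the last claim.

For the second part of (7), note that
$$0\le\log(1+na_j)-\log(na_j)\le\log2+\Big|\log\frac{a_j}{\gamma(\mu_j)}\Big|+(st_j^2/2-L)_+.$$
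Under (A), the last terms sum to $o(W_n)$ because $\sum_jt_j^2=o(W_n)$. Under (B), they equal $L((\beta\omega+o(1))x_j^2-1)_+$. Their sum is again $o(W_n)$, because $4\beta\omega<1$ and the empirical distribution converges to the semicircle law together with its second moment. ∎

### Proof of Lemma 8

Let $N=\lfloor(1-\varepsilon)m_n\rfloor$. By (18), $h(P,G_n)\le n^{-1/2+o(1)}$. Lemma 7(b) and (19) then give (9) for all $k<2N$, and its right side is at most $n^{-\varepsilon/3}$. So (20) holds in degrees below $N$. Write the factors in (20) as $e^{\pm\eta_nL}$, where $\eta_n\to0$ and $\eta_nL\to\infty$.

We first discard distant components. Let $l=\lfloor\varepsilon m_n\rfloor$, so that $m+l\le(1-2\varepsilon)m_n\le N$. For $\deg q<m$ and $B>0$, (4) and (20) give
$$\int_{|t|>B}q^2w\,dP\le B^{-2l}\int(t^lq)^2w\,dP\le e^{\eta_nL}\Big(\frac{4(m+l)}{B^2}\Big)^l\|q\|^2.$$
Choose $B^2=4(1-3\varepsilon/2)m_n$ under (B), and $B^2=4m_ne^{3\eta_nL/l}$ under (A). In both cases the right side is eventually at most $\frac12e^{-\eta_nL}\|q\|^2$. Therefore (20) in degrees below $m$, and hence (21), hold for the restriction of $P$ to $|t|\le B$.

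By the Cauchy–Binet formula, the determinant of this restriction is
$$\sum_{|S|=m}\Delta(t_S)^2\prod_{j\in S}a_jw(t_j),$$
where the sum is over sets of components with $|t_j|\le B$. There are at most $K^m=e^{o(W_n)}$ terms, so some $S$ satisfies (6).

Under (A), we have $w\le1$ and $\Delta(t_S)^2\le(2B)^{m(m-1)}=\Lambda_me^{o(W_n)}$. Hence $\sum_S\log a_j\ge-o(W_n)$. Since $a_j\le2$, it follows that $\sum_S|\log a_j|=o(W_n)$. This gives (7) with $\beta=0$, and (8) is trivial.

Under (B), we use a standard bound on the Hermite Christoffel function (Levin and Lubinsky, 1992). For fixed $c<2$, large $N$ and $|t|\le c\sqrt N$,
$$\min\{\|q\|^2:\deg q<N,\ q(t)=1\}\le e^{-t^2/2}.$$
It applies to each $t_j$ with $j\in S$, because $B/\sqrt N$ tends to a limit below 2. With (20) it gives $a_jw(t_j)\le n^{o(1)}e^{-t_j^2/2}$, that is, $a_j\le n^{o(1)}\gamma(\mu_j)$. Lemma 11 completes the proof. ∎

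### Proof of Lemma 9

(a) Every $\psi$ in the span of $\psi_0,\dots,\psi_{2m-1}$ satisfies $\int t^2\psi^2\le4m\int\psi^2$. So the matrix $A=(\int_{J_n}\psi_k\psi_j\,dt)_{k,j<2m}$ is at least $I/2$. Put $y=A^{-1}u$ and
$$G'=G_n+1_{J_n}\gamma\sum_{k<2m}y_k\psi_k\,dt.$$
We have $|\sum_ky_k\psi_k|\le4mn^{-\varepsilon/3}$. By (18), $G'$ is positive with infinite support, and $\int dG'/\gamma\le n^{o(1)}$. By construction, $u_k(G')=u_k$.

Let $wP_u$ be the $m$-point Gauss rule of $wG'$. Then $u_k(P_u)=u_k$ for $k<2m$. The even derivatives of $e^{t^2/2}$ are positive, so
$$\int\frac{dP_u}\gamma=\int e^{t^2/2}w\,dP_u\le\int\frac{dG'}\gamma\le n^{o(1)}.$$
The remaining claims follow from (21) and Lemma 11.

(b) Since $|T_k|\le1/\gamma$, we have $|u_k(P)|\le n^{o(1)}$ for all $k$. Put $v=p_P-p_{G_n}$. Lemma 7(a) gives
$$\chi^2:=\int\frac{v^2}{p_{\tau_n}}\le Cmn^{-1-\varepsilon}+n^{o(1)}e^{-2m\delta}\le n^{-1-\varepsilon+o(1)}.$$
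The measure $P'=P+G-G_n$ satisfies $h(P,P')\le1/n$ and $p_{P'}=p_0+v$. Take $X=C\sqrt L$ with $C$ large. By (19) and the Cauchy–Schwarz inequality,
$$h(P',G)^2\le\int_{|x|\le X}\frac{v^2}{p_0}+\int_{|x|>X}|v|\le n^{o(1)}\chi^2+\frac\chi n\le n^{-1-\varepsilon+o(1)}.\qquad∎$$

### Proof of Lemma 10

Consider the map $(a_j,t_j)_{j\le m}\mapsto(\sum_ja_jT_k(\mu_j))_{k<2m}$ on positive weights and distinct nodes. It is injective up to permutations, because $2m$ moments determine a positive measure with $m$ atoms.

The leading coefficient of $T_k/w$ is $e_k=(2^k/(k!\sqrt\pi))^{1/2}$. By the confluent Vandermonde formula, the absolute Jacobian is
$$\Big(\prod_{k<2m}e_k\Big)\Delta(t)^4\prod_ja_jw(t_j)^2=\Big(\prod_{k<2m}e_k\Big)\frac{D_m(P)^2}{\prod_ja_j}.$$
By Stirling's formula, $e_{2j}e_{2j+1}(j!)^2$ is bounded above and below by positive constants. Hence $\prod_{k<2m}e_k=\Lambda_m^{-2}e^{O(m)}$.

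The joint density of $(b_j,t_j)_{j\in S}$ at $(a_j,t_j)$ is
$$e^{O(m\log(KL))}\prod_ja_j^{\phi_0-1}\exp\Big(-K\phi_0a_j-\frac{\xi_0}2(\mu_j-\nu_0)^2\Big).$$
Divide by the Jacobian and multiply by $m!$. Since $m\log(KL)=o(W_n)$, the lemma follows. ∎

## References

N. Alon. Tools from higher algebra. In *Handbook of Combinatorics*, pages 1749–1783. Elsevier, 1995.

H. Attias. Inferring parameters and structure of latent variable models by variational Bayes. In *Proceedings of UAI*, 1999.

G. Ben Arous and A. Guionnet. Large deviations for Wigner's law and Voiculescu's non-commutative entropy. *Probability Theory and Related Fields*, 108:517–542, 1997.

A. Blum and A. Kalai. Universal portfolios with and without transaction costs. *Machine Learning*, 35:193–205, 1999.

D. Cai, T. Campbell, and T. Broderick. Finite mixture models do not reliably learn the number of components. In *Proceedings of ICML*, 2021.

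S. Ghosal and A. W. van der Vaart. Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Annals of Statistics*, 29:1233–1263, 2001.

Y. Han, Y. Shen, and Y. Wu. Self-regularization and structural adaptation of NPMLE for Gaussian mixture models in all dimensions. arXiv:2610.40566, 2026.

T. Karvonen, C. J. Oates, and M. Girolami. Integration in reproducing kernel Hilbert spaces of Gaussian kernels. *Mathematics of Computation*, 90:2209–2233, 2021.

A. L. Levin and D. S. Lubinsky. Christoffel functions, orthogonal polynomials, and Nevai's conjecture for Freud weights. *Constructive Approximation*, 8:463–535, 1992.

Y. Ma, Y. Wu, and P. Yang. On the best approximation by finite Gaussian mixtures. arXiv:2404.08913, 2024.

T. M. Pham, D. Le, and N. Ho. Weak limits and phase transitions in variational inference for mixture models. arXiv:2612.16309, 2026.

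Y. Polyanskiy and Y. Wu. Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. arXiv:2008.08244, 2020.

J. Rissanen. Stochastic complexity and modeling. *Annals of Statistics*, 14:1080–1100, 1986.

G. Szegő. *Orthogonal Polynomials*. American Mathematical Society, 4th edition, 1975.

C. Wang and Y. Yang. Estimating the number of components in finite mixture models via variational approximation. arXiv:2404.16746, 2024.

H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society*, 133:167–178, 1968.

K. Watanabe and S. Watanabe. Stochastic complexities of Gaussian mixtures in variational Bayesian approximation. *Journal of Machine Learning Research*, 7:625–644, 2006.

S. Watanabe. Algebraic analysis for nonidentifiable learning machines. *Neural Computation*, 13:899–933, 2001.

Y. Wu and S. Verdú. The impact of constellation cardinality on Gaussian channel capacity. In *Proceedings of the 48th Allerton Conference*, 2010.

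F. Zhang and C. Gao. Convergence rates of variational posterior distributions. *Annals of Statistics*, 48:2180–2207, 2020.
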